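# Optimal exponents for minimum volume problems simulated with fixed nodes and nonnegative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In derivative-free optimization, a volume that cannot be computed is often replaced by a weighted count of $N$ nodes that stay fixed during the run. We ask how good the minimizer of this count can be when the nodes are chosen in the best possible way. For the smallest ball containing a finite subset of $\mathbb R^d$, with bounds on the center and the radius, we determine the optimal worst-case root mean square excess volume up to powers of $\log N$. The competing rules are deterministic or random, have nonnegative weights, do not depend on the subset, and give weight to the central part of the domain. The answer is $N^{-3/4}$ for $d=2$ and $N^{-2/3}$ for every $d\ge3$. Thus stratification improves the exponent of plain Monte Carlo in the plane, and no such rule improves it in higher dimensions.

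**Mathematical subject classification:** 90C56, 90C15, 65C05, 11K38.

**Key words:** derivative-free optimization, minimum volume problems, sample average approximation, quasi-Monte Carlo, irregularities of distribution.

## 1 Introduction

Objective functions defined by simulation are a common reason for optimizing without derivatives. Diniz-Ehrhardt, Martínez and Pedroso [7] tested their derivative-free Augmented Lagrangian method on problems of this kind. They looked for a figure of least area containing some given points, and estimated the area by counting random points generated from the same seeds at every call. They left the choice of a more efficient simulation for future work. In this paper we study how much can be gained by choosing the sample points well.

The problems that we consider have the form

$$\text{Minimize } |K(x)| \text{ subject to } g(x)\le0,\ x\in\Omega, \tag{1}$$

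where $\Omega\subset\mathbb R^n$ is a box and $|K(x)|$ is the volume of a figure $K(x)$ contained in a cube $Q\subset\mathbb R^d$, $d\ge2$. A *rule* consists of nodes $z^1,\dots,z^N\in Q$ and weights $w_1,\dots,w_N\ge0$, which may be random with any joint distribution. We identify it with the measure

$$\nu(E)=\sum_{j:\,z^j\in E}w_j .$$

The *simulated problem* is (1) with $\nu(K(x))$ in place of $|K(x)|$. Monte Carlo, stratified sampling, lattice rules, scrambled nets and importance sampling all define rules. The *gap* of a feasible point is its true objective value minus the optimal value of (1).

Our nodes do not depend on $x$. In the experiments of [7] the sampling rectangle follows the figure, and a fixed rectangle is mentioned as an alternative. Some restriction of this type is necessary for a lower bound, since nodes that are translated and dilated together with a ball give its volume up to a constant factor.

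Our lower bounds concern the simplest enclosing problem. Let

$$Q=[-20,20]^d,\qquad \Omega=[-15,15]^d\times[1,5], \tag{2}$$

so that the ball $B(c,R)$ lies in $Q$ whenever $(c,R)\in\Omega$. An *instance* is a finite set $X\subset\mathbb R^d$ whose smallest enclosing ball $B(c^*,R^*)$ satisfies $(c^*,R^*)\in\Omega$. The simulated problem is

$$\text{Minimize } \nu(B(c,R)) \text{ subject to } \|a-c\|^2\le R^2\ \ \forall a\in X,\quad (c,R)\in\Omega. \tag{3}$$

Its objective takes finitely many values, so global minimizers exist. We write $\operatorname{gap}^-(X)$ and $\operatorname{gap}^+(X)$ for the infimum and the supremum of their gaps. These are semialgebraic, hence measurable, functions of the nodes and weights. We call a rule *nondegenerate* if $\nu(B(0,4))>0$ with probability at least $1/2$. This excludes, for example, the zero measure, for which every feasible point solves (3).

We will prove that, for either sign and up to powers of $\log N$,

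$$\inf_{\nu\text{ nondegenerate}}\ \sup_X\ \big(\mathbb E\operatorname{gap}^\pm(X)^2\big)^{1/2}\quad\text{is of order}\quad\begin{cases}N^{-3/4}&\text{if } d=2,\\ N^{-2/3}&\text{if } d\ge3.\end{cases} \tag{4}$$

Plain Monte Carlo has exponent $2/3$ in every dimension. So its exponent is optimal precisely when $d\ge3$.

For independent samples, the exponent $2/3$ belongs to the cube root asymptotics of Kim and Pollard [12]. Recent upper bounds for discontinuous sample average approximations are given in [14]. Better sampling is known to improve the approximation of optimal values under suitable hypotheses [9], and stratification lowers the complexity bounds of derivative-free methods for Lipschitz integrands [1]. It also helps in *estimating* the volume of a ball, in every dimension: stratified points [2] and scrambled nets [8] reduce the error from $N^{-1/2}$ to about $N^{-1/2-1/(2d)}$. By (4), the corresponding gain in *minimizing* the volume occurs only in the plane. We know of no earlier lower bound for the gap in such problems that holds for all rules.

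The closest lower bounds are those of Beck [3] and Montgomery [13], extended in [5], which show that the exponent $1/2+1/(2d)$ is optimal for estimation. Thin shells, which also play a role here, are studied for lattices in [6]. These results do not bound the gap from below. Indeed, for $d\ge4$ the Monte Carlo gap is smaller than the best possible estimation error. Moreover, a perturbation of large amplitude hardly moves a minimizer if it has a short period.

The main new step is therefore a reduction. By chaining instances with $d+1$ points, we show that a rule with small gaps must give nearly equal weights to nearby congruent balls. A localized form of the Fourier method of Beck and Montgomery then shows that $N$ nodes cannot do so.

Section 2 collects known facts. In Section 3 we prove upper bounds for general figures by standard arguments. Section 4 contains the lower bounds and the precise form of (4). Section 5 discusses the scope of the results.

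**Notation**

- $\|\cdot\|$ is the Euclidean norm, $B(c,R)$ is a closed ball, and $b_R$ is the indicator function of $B(0,R)$.
- $\hat\phi(\xi)=\int\phi(z)e^{-i\xi\cdot z}\,dz$, and $\delta_0$ is the unit mass at the origin.
- $C$ is a positive constant that may change from line to line. It depends only on $d$, unless stated otherwise.
- $N\ge2$ and $\Lambda=(\log N)/N$.

## 2 Preliminary results

We will use Bernstein's inequality, two facts from Fourier analysis, and the quadratic growth of the enclosing ball problem.

**Lemma 1.** *Let $Y$ be a sum of independent centered random variables bounded in absolute value by $b$, with $\mathbb EY^2\le v$. Then $\mathbb P[\,|Y|>\sqrt{2vs}+bs\,]\le2e^{-s}$ for all $s>0$.*

**Proof.** See Section 2.8 of [4]. □

**Lemma 2.**

1. *For $s=\|\xi\|\ge1$ we have $\hat b_1(\xi)=2\operatorname{Re}\big(e^{is}\beta(s)\big)$, where $|\beta^{(j)}(s)|\le C_js^{-(d+1)/2-j}$ for all $j\ge0$, and $s^{(d+1)/2}|\beta(s)|$ has a positive limit as $s\to\infty$.*
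2. *Let $q$ be a tempered distribution such that $\hat q$ is smooth and $|\partial^\alpha\hat q(\xi)|\le C_\alpha(1+\|\xi\|)^{k-|\alpha|}$ for some $k$ and all $\alpha$. If $\zeta\in C_c^\infty$ equals $1$ near the origin, then $(1-\zeta)q$ is a Schwartz function.*

**Proof.** The first part follows from $\hat b_1(\xi)=(2\pi/s)^{d/2}J_{d/2}(s)$ and Hankel's expansion ([16], Chapter VII). For the second, see Chapter VI, Section 4 of [15]. □

**Lemma 3.** *Let $X\subset B(c^*,R^*)$ be finite, with $R^*>0$. This ball is the smallest one containing $X$ if and only if $c^*$ is a convex combination of points of $X$ on its boundary. In that case every ball $B(c,R)\supset X$ satisfies*

$$R^2\ge(R^*)^2+\|c-c^*\|^2. \tag{5}$$

**Proof.** Necessity is the optimality condition for minimizing $\max_{a\in X}\|a-c\|^2$. If $c^*=\sum_i\lambda_ia^i$ is such a combination, then $R^2\ge\sum_i\lambda_i\|a^i-c\|^2=(R^*)^2+\|c-c^*\|^2$. This gives (5) and sufficiency. □

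## 3 Upper bounds for Monte Carlo and stratified rules

The *Monte Carlo rule* has independent uniform nodes in $Q$ and weights $|Q|/N$. The *stratified rule* divides $Q$ into $\lfloor N^{1/d}\rfloor^d$ congruent cubes and draws one uniform node in each, independently, with weight equal to the volume of the cube. Any remaining nodes have weight zero. We put $h=\infty$ for the first rule and $h=N^{-1/d}$ for the second.

We need the following assumption on the figures.

**Assumption A.** *The sets $K(x)$ are closed. There exist $M>0$ and closed sets $\Gamma(x)\supset\partial K(x)$ such that the tubes $T(x,s)=\{z\in Q\mid\operatorname{dist}(z,\Gamma(x))\le s\}$ satisfy*

$$|T(x,s)|\le Ms\quad\text{and}\quad K(x)\,\triangle\,K(x')\subset T(x,M\|x-x'\|)$$

*for all $x,x'\in\Omega$ and $s>0$.*

This holds, with $\Gamma(x)=\partial K(x)$, for convex bodies that are Lipschitz functions of $x$ in the Hausdorff distance. It is preserved by finite unions and intersections, on taking the union of the sets $\Gamma(x)$. In this section $C$ may also depend on $\Omega$, $Q$ and $M$.

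**Lemma 4.** *Suppose that Assumption A holds, let $\nu$ be one of the two rules above, and put $D(x)=\nu(K(x))-|K(x)|$. On an event of probability at least $1-N^{-2}$ we have, for all $x,x'\in\Omega$,*

$$|D(x)-D(x')|\le\varphi(\|x-x'\|),\qquad\text{where }\ \varphi(s)=C\big(\sqrt{\Lambda\min\{s,h\}}+\Lambda\big). \tag{6}$$

**Proof.** For fixed $x,x'$, the difference $D(x)-D(x')$ is a sum of independent centered variables bounded by $C/N$. Its variance is at most $C|K(x)\triangle K(x')|/N\le C\|x-x'\|/N$. For the stratified rule, only the cubes that meet $\Gamma(x)\cup\Gamma(x')$ contribute. Their total volume is at most $Ch$, so the variance is also at most $Ch/N$.

Choose a $1/N$-net of $\Omega$ with at most $CN^n$ points. Apply Lemma 1 with $s=C\log N$ and take a union bound. With the stated probability, (6) holds for all pairs of net points, and $\nu(T(\bar x,M/N))\le C\Lambda$ for every net point $\bar x$. By Assumption A, the latter bound gives $|D(x)-D(\bar x)|\le C\Lambda$ whenever $\|x-\bar x\|\le1/N$. Hence (6) holds for all pairs, with a larger constant. □

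**Theorem 1.** *In addition to the hypotheses of Lemma 4, let $F\subset\Omega$ be nonempty and closed. Let $V^*$ be the minimum of $|K(x)|$ on $F$, and let $F^*$ be the set of minimizers. Assume that, for some $\alpha>0$,*

$$|K(x)|-V^*\ge\alpha\operatorname{dist}(x,F^*)^2\quad\text{for all }x\in F. \tag{7}$$

*Then, on the event of Lemma 4, every global minimizer $\hat x$ of $\nu(K(x))$ on $F$ satisfies*

$$|K(\hat x)|-V^*\le C\min\{\Lambda^{2/3},\sqrt{\Lambda h}\},$$

*where $C$ depends on $F$ only through $\alpha$.*

**Proof.** Let $y$ be the left-hand side and let $x^*\in F^*$ be closest to $\hat x$. Since $\nu(K(\hat x))\le\nu(K(x^*))$,

$$y\le D(x^*)-D(\hat x)\le\varphi(\|\hat x-x^*\|). \tag{8}$$

By (7), $y\le C(\Lambda^{1/2}y^{1/4}+\Lambda)$, so $y\le C\Lambda^{2/3}$. Also $y\le C(\sqrt{\Lambda h}+\Lambda)\le C\sqrt{\Lambda h}$. □

Lemma 4 also indicates which mesh size to use in the coordinate test of [7]. Suppose that the Augmented Lagrangian $L_\rho$ of the true problem has an $M'\rho$-Lipschitz gradient. If the points $x\pm\delta e^i$ belong to $\Omega$ and none of them decreases the simulated function $L_\rho+D$, then Taylor's formula and (6) give

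$$\|\nabla L_\rho(x)\|_\infty\le M'\rho\delta/2+\varphi(\delta)/\delta .$$

For fixed $\rho$, and up to logarithms, the best $\delta$ and the resulting bound are both $N^{-1/3}$ for Monte Carlo (compare [10]). They are $N^{-3/8}$ for the stratified rule in the plane.

## 4 Lower bounds for arbitrary rules

From now on we consider problem (3) with an arbitrary rule $\nu$. We write

$$f(c,R)=\nu(B(c,R)),\qquad m=f(0,15),\qquad \eta=\sup_X\big(\mathbb E\operatorname{gap}^-(X)^2\big)^{1/2},$$

where the supremum is over instances with $d+1$ points. We say that $X$ is *$y$-solved* if some global minimizer of (3) has radius at most $R^*+y$. If this fails, then $\operatorname{gap}^-(X)\ge d\,|B(0,1)|\,y$, because $R^*\ge1$. Therefore every instance with $d+1$ points satisfies

$$\mathbb P[X\text{ is not }y\text{-solved}]\le C\eta^2/y^2 . \tag{9}$$

### 4.1 Comparison of nearby balls

Lemma 5 constructs an instance whose nearly optimal centers lie close to a segment. Solving it allows us to halve the distance to a prescribed center without increasing $f$, at a small cost in the radius. Lemma 6 iterates this step.

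**Lemma 5.** *Let $A=2d+3$, let $u$ be a unit vector, and let $0<4y\le t\le\sqrt y$. Assume that $(c,R)$ and $(c+tu,R)$ belong to $\Omega$ and that $R-Ay\ge1$. There exists an instance $X$ with $d+1$ points, independent of $\nu$, such that*

$$\min_{0\le s\le t/2}f(c+su,R-Ay)\le\min_{0\le s\le t}f(c+su,R) \tag{10}$$

*whenever $X$ is $y$-solved.*

**Proof.** Put $\sigma=2y/t\le1/2$ and $R^*=R-3y$. Let $\tau^1,\dots,\tau^d$ be the vertices of a regular simplex inscribed in the unit sphere of $u^\perp$. Define

$$\omega^0=u,\qquad\omega^i=-\sigma u+\sqrt{1-\sigma^2}\,\tau^i\quad(i=1,\dots,d),$$

and $X=\{c+R^*\omega^i\mid i=0,\dots,d\}$. The $\omega^i$ are unit vectors and $d\sigma\omega^0+\sum_{i\ge1}\omega^i=0$. By Lemma 3, the smallest ball containing $X$ is $B(c,R^*)$.

For $0\le s\le t$ and all $i$,

$$\|R^*\omega^i-su\|^2\le(R^*)^2+2R^*\sigma t+t^2\le(R^*)^2+4R^*y+y\le R^2.$$

So all the points $(c+su,R)$ are feasible for (3), and the optimal value of (3) does not exceed the right-hand side of (10).

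Now let $(c+v,R')$ be a global minimizer with $R^*\le R'\le R^*+y$. Since $R'\ge\|R^*\omega^i-v\|\ge R^*-v\cdot\omega^i$, we have

$$v\cdot\omega^i\ge-y\quad\text{for } i=0,\dots,d.$$

Write $v=s_0u+v'$ with $v'\in u^\perp$. The inequality for $i=0$ and the average of the others give $-y\le s_0\le y/\sigma=t/2$. Then, for $i\ge1$,

$$v'\cdot\tau^i\ge-\frac{(1+\sigma)y}{\sqrt{1-\sigma^2}}\ge-2y .$$

The simplex has inradius $1/(d-1)$, so $\|v'\|\le2(d-1)y$. With $s=\max\{s_0,0\}$ we obtain $\|v-su\|\le2dy$. Hence

$$B(c+su,R-Ay)=B(c+su,R^*-2dy)\subset B(c+v,R').$$

Since the weights are nonnegative, (10) follows. □

**Lemma 6.** *Let $c,c'\in[-15,15]^d$, $2\le R\le5$, $0<\varepsilon\le1/3$ and $\ell=\log(1/\varepsilon)$. Then*

$$\mathbb P\big[f(c,R-\varepsilon)>f(c',R)\big]\le C\ell^3\Big(1+\frac{\ell\|c-c'\|^2}{\varepsilon}\Big)^3\frac{\eta^2}{\varepsilon^2}.$$

**Proof.** We may assume that $c\ne c'$. For a constant $H\ge1$, put

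$$k=\Big\lceil\frac{H\ell\|c-c'\|^2}{\varepsilon}\Big\rceil,\qquad y=\frac{\varepsilon}{Hk\ell},\qquad t=\frac{\|c-c'\|}{k}.$$

Then $t\le\sqrt y\le1$ and $1/y\le CH^2\varepsilon^{-4}$. Let $J\ge0$ be the least integer with $2^{-J}t<4y$, so that $J\le\log_2(1/y)$. Since $\ell\ge1$, we can fix $H$, depending only on $d$, so that $AJ+4\le H\ell$. This means that

$$(AJ+4)y\le\varepsilon/k. \tag{11}$$

Define $c^j=c'+j(c-c')/k$ and $R_j=R-j\varepsilon/k$. For each $j=0,\dots,k-1$, apply Lemma 5 $J$ times with base point $c^{j+1}$ and direction $(c^j-c^{j+1})/t$. Use the lengths $t,t/2,\dots$ and the radii $R_j,R_j-Ay,\dots$

If these $J$ instances are $y$-solved, some ball of radius $R_j-JAy$, centered within $4y$ of $c^{j+1}$, has weight at most $f(c^j,R_j)$. By (11) it contains $B(c^{j+1},R_{j+1})$. Thus $f(c^{j+1},R_{j+1})\le f(c^j,R_j)$.

Consequently $f(c,R-\varepsilon)\le f(c',R)$ unless one of $kJ$ fixed instances is not $y$-solved. By (9), this has probability at most $CkJ\eta^2/y^2\le Ck^3\ell^3\eta^2/\varepsilon^2$. □

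### 4.2 Increments of the simulated volume

Lemma 6 bounds the effect of a small translation by the weight of a thin shell. We have not assumed that $\nu$ approximates Lebesgue measure, so this weight must also be controlled in terms of $\eta$.

**Lemma 7.** *Fix $R\in[3,4]$ and write $S(c,\varepsilon)=f(c,R+\varepsilon)-f(c,R-\varepsilon)$. If $\|c\|\le10$, $0<\varepsilon\le5^{-4}$ and $\ell=\log(1/\varepsilon)$, then*

$$\mathbb P[S(c,\varepsilon)>C_1\varepsilon m]\le C\ell^3\eta^2/\varepsilon^2,$$

*where $C_1\ge1$ depends only on $d$.*

**Proof.** Put $\varepsilon_j=\varepsilon^{1-j/4}$ for $j=0,\dots,4$. Fix $j\le3$ and note that $\varepsilon_j\le\varepsilon_{j+1}/5$. Call a point $c'$ of the ball $W=B(c,\varepsilon_{j+1}/2)$ *good* if

$$f(c,R+\varepsilon_j)\le f(c',R+2\varepsilon_j)\quad\text{and}\quad f(c',R-2\varepsilon_j)\le f(c,R-\varepsilon_j).$$

At a good point, $S(c,\varepsilon_j)\le S(c',2\varepsilon_j)$. By Lemma 6, a given $c'\in W$ fails to be good with probability at most

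$$C\ell^3\big(1+\ell\varepsilon^{1/2-j/4}\big)^3\varepsilon^{j/2}\frac{\eta^2}{\varepsilon^2}\le C\ell^3\big(1+\ell^3\varepsilon^{3/2-j/4}\big)\frac{\eta^2}{\varepsilon^2}\le C\ell^3\frac{\eta^2}{\varepsilon^2}.$$

By Fubini's theorem and Markov's inequality, the good points fill at least half of $W$, except on an event of at most twice this probability. When they do,

$$S(c,\varepsilon_j)\le\frac2{|W|}\int_WS(c',2\varepsilon_j)\,dc'.$$

A node counted in $S(c',2\varepsilon_j)$ is also counted in $S(c,\varepsilon_{j+1})$, because $2\varepsilon_j+\varepsilon_{j+1}/2<\varepsilon_{j+1}$. Moreover, any sphere meets $W$ in a set of area at most $C\varepsilon_{j+1}^{d-1}$. So the points $c'\in W$ for which a given node is counted have volume at most $C\varepsilon_j\varepsilon_{j+1}^{d-1}$. It follows that

$$S(c,\varepsilon_j)\le C\,\frac{\varepsilon_j}{\varepsilon_{j+1}}\,S(c,\varepsilon_{j+1}).$$

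Combining these four inequalities with $S(c,1)\le m$ completes the proof. □

**Lemma 8.** *Let $\|c\|\le10$, $3\le R\le4$, $0<t\le1/100$, $\|v\|\le t$ and $L=\log(1/t)$. Define $Z=|f(c+v,R)-f(c,R)|/m$, with $Z=0$ if $m=0$. Then*

$$\mathbb EZ^2\le C(L^2t^4+L^4\eta^2).$$

**Proof.** Let $Lt^2\le\varepsilon\le5^{-4}$. Then $\ell=\log(1/\varepsilon)\le2L$ and $\ell t^2/\varepsilon\le2$. By Lemma 6, except with probability $CL^3\eta^2/\varepsilon^2$,

$$f(c,R-\varepsilon)\le f(c+v,R)\le f(c,R+\varepsilon).$$

In that case $mZ\le S(c,\varepsilon)$. So, by Lemma 7,

$$\mathbb P[Z>C_1\varepsilon]\le CL^3\eta^2/\varepsilon^2 .$$

By monotonicity this extends to $Lt^2\le\varepsilon\le1$ with a larger $C$. Since $Z\le1$,

$$\mathbb EZ^2=2C_1^2\int_0^1\varepsilon\,\mathbb P[Z>C_1\varepsilon]\,d\varepsilon\le CL^2t^4+CL^3\eta^2\int_{Lt^2}^1\frac{d\varepsilon}{\varepsilon}.$$

The last integral is at most $2L$. □

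We now show that these increments cannot be too small. As in [3, 13], averaging over the radius removes the zeros of $\hat b_R$. Our information concerns only balls well inside $Q$, so we cannot integrate over all centers. We use instead a compactly supported approximate inverse, obtained by the usual parametrix construction for elliptic operators.

**Lemma 9.** *For $0<t\le1/2$, define $I_t\ge0$ by*

$$I_t^2=t^{-d}\int_{\|v\|\le t}\int_3^4\int_{\|c\|\le10}|f(c+v,R)-f(c,R)|^2\,dc\,dR\,dv.$$

*Then every realization of the rule satisfies*

$$f(0,4)\le C\sqrt{Nt^d}\;m+C\sqrt{N/t}\;I_t. \tag{12}$$

**Proof.** Fix a nonzero function $\chi\ge0$ in $C_c^\infty(3,4)$, and let

$$G=-\Delta\int\chi(R)\,b_R*b_R\,dR.$$

This distribution is supported in $B(0,8)$. By Lemma 2, for $s=\|\xi\|\ge1$,

$$\hat G(\xi)=2s^2\int\chi(R)R^{2d}\Big(|\beta(Rs)|^2+\operatorname{Re}\big(e^{2iRs}\beta(Rs)^2\big)\Big)\,dR.$$

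Repeated integration by parts in $R$ shows that the oscillating term and all its derivatives decrease faster than any power of $s$. Hence there exists $s_1\ge1$ such that

$$\hat G(\xi)\ge s^{1-d}/C\quad\text{and}\quad|\partial^\alpha\hat G(\xi)|\le C_\alpha s^{1-d-|\alpha|}\qquad\text{for }s\ge s_1.$$

Let $\theta(\xi)$ be smooth, equal to $0$ for $s\le s_1$ and to $1$ for $s\ge2s_1$, and define $q$ by $\hat q=\theta/\hat G$. Let $p=\zeta q$, where $\zeta$ is smooth, supported in $B(0,1/2)$ and equal to $1$ near the origin. By Lemma 2, $q-p$ is a Schwartz function. Therefore

$$|\hat p(\xi)|\le C(1+\|\xi\|)^{d-1}. \tag{13}$$

The remainder $r=\delta_0-p*G$ is supported in $B(0,17/2)$. Its transform $1-\theta+(\hat q-\hat p)\hat G$ is integrable, so $r$ is a bounded function. All these objects depend only on $d$.

Let $\psi\ge0$ be smooth, supported in $B(0,1)$, with integral $1$. Put $\psi_t(z)=t^{-d}\psi(z/t)$ and $\nu_t=\psi_t*\psi_t*\nu$. Since $b_R*\nu=f(\cdot,R)$, the identity $\delta_0=r+p*G$ gives

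$$\nu_t=r*\nu_t-\sum_{i=1}^d\int\chi(R)\,\Psi_{i,R}*\Phi_{i,R}\,dR, \tag{14}$$

where

$$\Psi_{i,R}=p*\partial_i\psi_t*b_R,\qquad\Phi_{i,R}=\partial_i\psi_t*f(\cdot,R).$$

We estimate (14) in $L^2(B(0,5))$. On this ball $|r*\nu_t|\le Cm$, because $5+17/2+2t\le15$. The function $\Psi_{i,R}$ is supported in $B(0,5)$, so only the values of $\Phi_{i,R}$ on $B(0,10)$ are involved. By (13) and Lemma 2,

$$|\hat\Psi_{i,R}(\xi)|\le C(1+\|\xi\|)^{(d-1)/2}|\hat\psi(t\xi)|\le Ct^{-(d-1)/2}.$$

The function $\partial_i\psi_t$ has integral zero and is bounded by $Ct^{-d-1}$. Thus

$$|\Phi_{i,R}(c)|^2\le Ct^{-d-2}\int_{\|v\|\le t}|f(c+v,R)-f(c,R)|^2\,dv.$$

Plancherel's theorem and the Cauchy–Schwarz inequality in $R$ now yield

$$\|\nu_t\|_{L^2(B(0,5))}\le Cm+Ct^{-(d+1)/2}I_t.$$

Finally, $\nu_t$ is nonnegative and supported in $N$ balls of radius $2t\le1$. Hence

$$f(0,4)\le\int_{B(0,5)}\nu_t\le C\sqrt{Nt^d}\;\|\nu_t\|_{L^2(B(0,5))},$$

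which proves (12). □

### 4.3 The optimal exponents

Lemmas 8 and 9 estimate the same increments from opposite sides. Comparing them gives the lower bound.

**Theorem 2.** *For every nondegenerate rule with $N$ nodes there exists an instance $X$ with $d+1$ points such that*

$$\big(\mathbb E\operatorname{gap}^-(X)^2\big)^{1/2}\ge\frac1C\begin{cases}N^{-3/4}(\log N)^{-2}&\text{if }d=2,\\ N^{-2/3}(\log N)^{-7/3}&\text{if }d\ge3.\end{cases}$$

*For the Monte Carlo rule, the second bound also holds when $d=2$.*

**Proof.** It suffices to prove these bounds for $\eta$. Cover $B(0,15)$ by $C_2$ balls of radius $3$ with centers in $B(0,15)$. Apply Lemma 6 to each center $c$, with $c'=0$, $R=4$ and $\varepsilon=1/3$. We obtain

$$\mathbb P[m>C_2f(0,4)]\le C\eta^2.$$

If the right-hand side exceeds $1/4$, then $\eta$ is bounded below by a constant and we are done. Otherwise, by nondegeneracy, $0<m\le C_2f(0,4)$ with probability at least $1/4$.

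Let $t\le\gamma N^{-1/d}$, where $\gamma\le1/100$ is small and depends only on $d$. On the event just described, the first term on the right of (12) is at most $f(0,4)/2$. Therefore $I_t^2/m^2\ge t/(CN)$ on that event. Taking expectations and using Lemma 8 and Fubini's theorem, we get

$$\frac tN\le C_3\big(L^2t^4+L^4\eta^2\big),\qquad L=\log(1/t), \tag{15}$$

with $C_3$ independent of $\gamma$. Choose

$$t=\gamma\min\{N^{-1/d},\,N^{-1/3}(\log N)^{-2/3}\}.$$

Then $L\le C\log(1/\gamma)\log N$, so $C_3L^2t^3N\le C\gamma^3\log^2(1/\gamma)$. Fix $\gamma$ small enough for this to be at most $1/2$. By (15),

$$\eta^2\ge\frac{t}{CN(\log N)^4},$$

which gives both bounds.

For the Monte Carlo rule we have $m\le|Q|$. If $\|v\|=t\le1/100$, the variable $Z$ of Lemma 8 satisfies

$$\mathbb EZ^2\ge\frac{|B(c+v,R)\,\triangle\,B(c,R)|}{|Q|\,N}\ge\frac t{CN}.$$

So (15) holds without the restriction $t\le\gamma N^{-1/d}$, and we may take $t=\gamma N^{-1/3}(\log N)^{-2/3}$ in every dimension. □

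We can now state (4) precisely. Let $\mathcal E_N^\pm$ denote its left-hand side.

**Theorem 3.** *For all sufficiently large $N$,*

$$C^{-1}N^{-3/4}(\log N)^{-2}\le\mathcal E_N^-\le\mathcal E_N^+\le CN^{-3/4}(\log N)^{1/2}\qquad\text{if }d=2,$$

$$C^{-1}N^{-2/3}(\log N)^{-7/3}\le\mathcal E_N^-\le\mathcal E_N^+\le CN^{-2/3}(\log N)^{2/3}\qquad\text{if }d\ge3.$$

*The stratified rule satisfies both upper bounds, and the Monte Carlo rule satisfies the second.*

**Proof.** The lower bounds follow from Theorem 2. Both rules are nondegenerate for large $N$, and balls satisfy Assumption A. By (5), every feasible point of (3) satisfies

$$\|c-c^*\|^2+(R-R^*)^2\le2\big(R^2-(R^*)^2\big)\le C\big(|B(c,R)|-|B(c^*,R^*)|\big).$$

Thus (7) holds with the same $\alpha$ for all instances, and Theorem 1 applies. The gap never exceeds $|Q|$, so the exceptional event adds at most $|Q|^2N^{-2}$ to its mean square. □

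Theorem 2 concerns the gap. For rules that satisfy the Monte Carlo increment bound, it also gives a cube root lower bound for the position of the minimizer.

**Corollary 1.** *Let $d\ge3$. Assume that a nondegenerate rule satisfies (6) for balls, with $h=\infty$, with probability at least $1-N^{-2}$. If $N$ is large, there exists an instance for which the expected distance from $(c^*,R^*)$ to the set of global minimizers of (3) is at least $C^{-1}N^{-1/3}(\log N)^{-17/3}$. Here $C$ and the threshold for $N$ also depend on the constant in (6).*

**Proof.** Take $X$ from Theorem 2 and let $Y$ be this distance. By (8), $\mathbb E\operatorname{gap}^-(X)^2\le C\Lambda\,\mathbb EY+C\Lambda^2$. The left-hand side is at least $C^{-1}N^{-4/3}(\log N)^{-14/3}$, and $\Lambda^2$ is negligible in comparison. □

## 5 Final remarks

We determined the best exponent that fixed nodes with nonnegative weights can achieve in the simulated smallest ball problem. This problem satisfies Assumption A and (7). So, for the whole class of problems in Theorem 1, no nondegenerate rule improves on the exponents of the stratified rule. In the plane, reaching a gap $\varepsilon$ in the worst case takes about $\varepsilon^{-3/2}$ Monte Carlo nodes and about $\varepsilon^{-4/3}$ stratified ones. In higher dimensions about $\varepsilon^{-3/2}$ nodes are needed however they are placed.

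The lower bound is a minimax statement, and the bad instance may depend on $N$ and on the distribution of the rule. It concerns global minimizers of the count, with ties broken in the most favorable way. It does not cover signed weights, nodes that move with the figure, or methods that smooth the count. Smoothing is known to overcome the cube root rate in related statistical problems [11].

We have not determined the correct powers of $\log N$ in Theorem 3. We also do not know whether Corollary 1 holds without its hypothesis on the increments.
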